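# Time-to-collision feedback in a platoon with exact preview: a sharp $n^{3/2}$ law for braking under a fixed horizon, and a uniform bound under a sliding one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a string of vehicles in which each follower knows its predecessor's trajectory exactly and applies the discontinuous time-to-collision feedback of Nick Zinat Matin, Yeo, and Delle Monache. Their impact-prevention theorem treats one follower behind a leader of bounded acceleration. We determine how much of that acceleration bound survives along the string. Under their fixed prediction horizon, suppose that the leader of an equilibrium platoon ends slower by $\Delta>0$, however gently. Then the peak deceleration of the $n$-th follower is at least $(\Delta-o(1))\,n^{3/2}/(\beta\sqrt{2\pi})$, where $\beta$ is the feedback gain. The exponent and the constant are sharp. For given positive bounds on the leader's acceleration and on the initial braking demand, the worst case over all horizons, data, and solutions is asymptotic to $v_{\max}n^{3/2}/(\beta\sqrt{2\pi})$. Under a sliding horizon the growth disappears: if $B$ is large enough in terms of the parameters and the initial demand, the inequality $-\dot v\le B+2v/\beta$ passes from the leader to every follower. The coefficient $2/\beta$ cannot be lowered. Forward acceleration has no bound uniform in the initial gap, even for a first follower starting at the leader's speed. Under both conventions, platoon motions exist globally and have no impacts. Zero-speed touches are allowed, and uniqueness is not claimed.

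**Key words.** Time-to-collision; vehicle platoons; string stability; peak deceleration; Filippov solutions; Gaussian isoperimetric profile

**MSC codes.** 34A36, 34C11, 90B20, 93C15

## 1. Introduction and related work

A car-following law that behaves well for two vehicles may behave badly for many. The propagation of a disturbance along a line of cars has been studied since [11, 6], and its amplification is the subject of string stability [14, 12]. The issue is pressing for laws that prevent collisions through an unbounded gain. Their safety proofs assume that every commanded deceleration can be delivered, so one needs to know how large the commands become far from the leader.

**Nominal prediction and the platoon problem.** Nick Zinat Matin, Yeo, and Delle Monache [10] add a time-to-collision (TTC) term to the optimal velocity model [3]. A follower with gap $X$ and speed $v$, behind a vehicle with speed $w$, obeys
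$$\dot X=w-v,\qquad \dot v=\alpha\bigl(\mathcal V(X)-v\bigr)-\beta\,\frac{v-w}{\tau^2}.\tag{1.1}$$
Here $\tau$ is the time until the motion predicted without the last term hits the vehicle ahead. It is capped at $T-t$ for a fixed horizon $T$, and it can jump when the prediction grazes. For $\dot w\in L^\infty$, they prove that Filippov solutions exist and that none makes contact at positive closing speed. They observe that a sliding prediction window gives the same protection against impact.

Platoons are left open in [10, §§2.1 and 7]. One obstacle named there is that a controlled predecessor is only known to have an absolutely continuous speed. The natural remedy would be to show that the follower inherits an acceleration bound, and then to iterate. We show that the fixed horizon admits no such bound uniform along the string, and we find the exact rate of loss. The two horizon conventions, equally safe for a pair, behave very differently for a platoon.

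**Singular gains and actuator limits.** For optimal velocity models with a gain singular in the spacing, positive lower bounds on the gap are available; see [5] and its references. Safe platooning under input constraints is achieved in [15] by designing the controller around those constraints. Neither work concerns a gain defined through a hitting time. The cap $T-t$ makes (1.1) resemble a prescribed-time controller [13], a class with known limitations in robustness and performance [1]. We know of no earlier estimate, from above or below, for the growth of the braking demand along a platoon governed by (1.1).

**Gradient bounds and the Gaussian profile.** Our lower bound reduces, after a change of clock, to the linear chain that Pipes [11] solved with incomplete gamma functions. The upper bound must also cover predicted contacts and degenerate grazing. It starts from the sign observation behind the crossing lemma of [10, §3]: over short times, braking raises the predicted gap. We turn this into a maximum principle that bounds deceleration by a concave function of speed. The sharp choice is the Gaussian isoperimetric profile. The idea of controlling a derivative by this profile comes from Bobkov [4] and from the semigroup inequalities of Bakry and Ledoux [2].

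### Contributions

All results assume exact preview of the predecessor. The uniform upper bounds also assume the bound (2.4) on the initial braking demand, which holds for arbitrary gaps when the initial speeds are equal.

- **A sharp growth law for the fixed horizon.** Any net slowdown of the leader of an equilibrium platoon forces braking of order at least $n^{3/2}$ (Proposition 4.1). The worst case over horizons and data is asymptotic to $v_{\max}n^{3/2}/(\beta\sqrt{2\pi})$ (Theorem 4.3). If $v_{\max}=\sup\mathcal V$, this holds for each horizon separately.
- **A uniform bound for the sliding horizon.** For sufficiently large $B$, every follower inherits $-\dot v\le B+2v/\beta$ (Theorem 5.1). With a smaller coefficient of $v$, inheritance fails for every $B>0$ (Proposition 5.2).
- **Failure of two-sided bounds.** Behind a smooth and arbitrarily gentle leader, a follower starting at the same speed and a small gap $X_\circ$ can be made to accelerate at a rate of order $X_\circ^{-1/2}$ (Proposition 3.6).
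- **Existence and impact prevention for platoons.** Only a bound on deceleration needs to be handed down. This gives global motions without impacts for platoons of any length (Theorem 3.5).

Our motions may contain zero-speed touches and need not be unique. The estimates hold for all of them.

## 2. A platoon with nominal-prediction TTC feedback

### 2.1. The model

**Assumption 2.1 (Standing assumptions).** As in [10], $\alpha,\beta>0$, $\mathcal V(X)=\tanh(X-2)+\tanh2$, and $v_{\max}\ge\overline{\mathcal V}:=1+\tanh 2$. The time interval $\mathcal I$ and the length $\ell(t)$ of the prediction window follow one of two conventions:

- *fixed horizon:* $\mathcal I=[0,T)$ and $\ell(t)=T-t$;
- *sliding horizon:* $\mathcal I=[0,\infty)$ and $\ell(t)=H\in(0,\infty)$.

Thus $0<\mathcal V'\le1$ on $\mathbb R$ and $0\le\mathcal V<v_{\max}$ on $[0,\infty)$. We put $A:=\alpha v_{\max}$.

A speed $w:\overline{\mathcal I}\to[0,v_{\max}]$ is *admissible* if it is absolutely continuous on compact intervals and $\dot w$ is essentially bounded below. We extend it by constants outside $\overline{\mathcal I}$. The prediction $(\Xi,\zeta)(s;z)$ from a state $z=(t,X,v)$ solves
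$$\Xi'=w(s)-\zeta,\qquad \zeta'=\alpha\bigl(\mathcal V(\Xi)-\zeta\bigr),\qquad(\Xi,\zeta)(t)=(X,v).\tag{2.1}$$
The TTC of [10] is
$$\tau(z):=\min\Bigl\{\ell(t),\ \inf\{r>0:\ \Xi(t+r)=0,\ \Xi'(t+r)<0\}\Bigr\},\qquad\inf\varnothing=\infty.\tag{2.2}$$
The variables of [10] are $(X,w-v)$. Passing to $(X,v)$ preserves Filippov solutions and removes $\dot w$ from the equations.

**Definition 2.2 (Motions).** A *motion behind $w$* on $[t_0,t_1)\subset\mathcal I$ is a locally absolutely continuous pair $(X,v)$ such that:

1. $X(t_0)>0$ and $v(t_0)\in[0,v_{\max}]$;
2. $X\ge0$ and $\dot X=w-v$;
3. $(X,v)$ is a Filippov solution of (1.1) on every interval where $X>0$.

A *platoon motion* consists of an admissible leader speed $v_0$ and, for each $n\ge1$, a motion $(X_n,v_n)$ behind $v_{n-1}$ on $\mathcal I$.

The system is triangular, so the use of the predecessor's future involves no circularity. Theorem 3.5 shows that every $v_n$ is again admissible. The quantity of interest is the *peak braking*
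$$b_n:=\operatorname*{ess\,sup}_{\mathcal I}\,(-\dot v_n).\tag{2.3}$$
To bound it, we must exclude initial states that already demand arbitrarily hard braking. For $K\ge0$ we use the condition
$$\beta\bigl(v_n(0)-v_{n-1}(0)\bigr)\le K\min\{X_n(0)/v_{\max},\,\ell(0),\,1\}^2\qquad(n\ge1).\tag{2.4}$$
It holds with $K=0$ for equal speeds. It holds with some $K$ whenever the gaps are bounded away from zero.

### 2.2. The TTC and its semicontinuous bounds

For $X\ge0$, define
$$\tau^-:=\min\bigl\{\ell(t),\inf\{r\ge0:\Xi(t+r)\le0\}\bigr\},\qquad \tau^+:=\min\bigl\{\ell(t),\inf\{r\ge0:\Xi(t+r)<0\}\bigr\}.$$
By continuity of the flow, $\tau^-$ is lower semicontinuous and $\tau^+$ is upper semicontinuous. If $v\le v_{\max}$, then $\zeta\le v_{\max}$ and $\Xi'\ge-v_{\max}$ at later times. Hence
$$\min\{X/v_{\max},\ell(t)\}\le\tau^-\le\tau^+\le\ell(t).\tag{2.5}$$

**Notation.** Along a motion we write
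$$c:=v-w,\qquad g:=\alpha(\mathcal V(X)-v),\qquad u:=g-\dot v$$
for the closing speed, the nominal acceleration, and the braking supplied by the feedback.

**Lemma 2.3 (Effective TTC).** *The field in (1.1) is measurable and locally bounded on $\{X>0\}$. Every motion has the following properties.*

*(a) At a.e. time with $X>0$, $u=\beta c/\vartheta^2$ for some $\vartheta\in[\tau^-,\tau^+]$.*

*(b) On $\{X=0\}$ we have $v=w$, and $\dot v=\dot w$ a.e.*

*(c) $0\le v\le v_{\max}$ and $|g|\le A$.*

*Proof.* Fix $t$. The states whose prediction has a double zero are obtained by flowing $(0,w(s))$ from time $s$ to time $t$. They form a locally rectifiable curve, which is a null set of the plane. Off this curve, $\tau=\tau^-=\tau^+$. The union of these curves over $t$ is $\sigma$-compact, hence null, so $\tau$ is measurable. Local boundedness follows from $\tau\ge\tau^->0$ and lower semicontinuity.

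The Filippov convexification ignores null sets. By semicontinuity, the limits of $\tau$ along the remaining states lie in $[\tau^-,\tau^+]$. This proves (a).

The nonnegative $C^1$ function $X$ has zero derivative at its zeros. Two absolutely continuous functions have equal derivatives a.e. on the set where they agree. This proves (b).

By (a) and (b), $\dot v\le0$ a.e. on $\{v>v_{\max}\}$ and $\dot v\ge0$ a.e. on $\{v<0\}$. This gives (c), as in [10]. ∎

## 3. Existence and impact prevention along the platoon

This section concerns one motion behind an admissible $w$. We first bound its deceleration and then deduce existence.

### 3.1. The predicted contact along the closed loop

Let $P(s,t):=\Xi(s;t,X(t),v(t))$ be the gap at time $s$ as predicted at time $t$. Let $Y(\cdot,t)$ solve
$$Y''+\alpha Y'+\alpha\mathcal V'(P(\cdot,t))\,Y=0,\qquad Y(t,t)=0,\quad Y'(t,t)=1 .$$

**Lemma 3.1 (Sensitivity).** *If $v$ is differentiable at $t$, then $P$ is differentiable at $(s,t)$ for every $s$, and $\partial_tP=uY$. Consequently*
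$$P(s,t_2)-P(s,t_1)=\int_{t_1}^{t_2}u(t)\,Y(s,t)\,dt.\tag{3.1}$$
*Moreover, $Y(s,t)>0$ for $0<s-t\le1$.*

*Proof.* The field of (2.1) is continuous in time and smooth in the state, so $\Xi$ is $C^1$ in $(s,t,X,v)$ [8, Ch. V, Thm. 3.1]. It is unchanged when $(t,X,v)$ moves along a prediction. The actual velocity of the state differs from the predicted one by $(0,-u)$, and $-\partial_v\Xi=Y$. This gives the derivative and (3.1).

Positivity is the Sturm argument of [10, §3]. The function $y=e^{\alpha(s-t)/2}Y$ solves $y''+(\alpha\mathcal V'-\alpha^2/4)y=0$. The coefficient is at most $\alpha-\alpha^2/4\le1$, so $y$ has no zero for $0<s-t<\pi$. ∎

A *closing interval* is a connected component of $\{c>0\}$. On it $X>0$, by Lemma 2.3(b). Wherever $X>0$, put
$$\theta:=\min\{\tau^-,1\},\qquad \bar u:=\beta c/\theta^2 .$$
By (2.5), condition (2.4) gives $\bar u(0)\le K$ for every follower.

We say that $f$ has *no upward singular part* on an interval if each compact subinterval carries some $m\in L^1$ with $f(t_2)-f(t_1)\le\int_{t_1}^{t_2}m$ for all $t_1<t_2$.

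**Lemma 3.2 (Closing intervals).** *On a closing interval $J$ the following hold.*

*(a) $t+\theta(t)$ is nondecreasing. Both $-\theta$ and $\bar u$ have no upward singular part.*

*(b) $u\le\bar u$ a.e., with equality a.e. on $\{\theta<1\}$.*

*(c) At a.e. $t$ with $\theta<\min\{1,\ell(t)\}$, the predicted impact speed $\gamma:=-\partial_sP(t+\theta,t)$ is positive, and*
$$\gamma\,(1+\dot\theta)=u\,Y(t+\theta,t).\tag{3.2}$$

*(d) If $J$ does not contain the initial time, then $\bar u\to0$ at its left endpoint.*

*Proof.* Let $t_1<t_2$ lie in $J$, and set $s_1:=t_1+\min\{\tau^+(t_1),1\}$. If $t_2\le s\le s_1$, then $P(s,t_2)>P(s,t_1)\ge0$, by (3.1) and $u>0$. Since $t+\ell(t)$ is nondecreasing, it follows that
$$t_2+\theta(t_2)\ \ge\ t_1+\min\{\tau^+(t_1),1\}\ \ge\ t_1+\theta(t_1).\tag{3.3}$$
The same inequality is trivial when $s_1<t_2$. On a compact subinterval we have $\theta\ge\theta_0>0$, so $\theta(t_2)^{-2}-\theta(t_1)^{-2}\le2\theta_0^{-3}(t_2-t_1)$. As $c$ is positive and absolutely continuous there, (a) follows.

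The inequality in (b) follows from Lemma 2.3(a). By (a), $\theta$ is continuous outside a countable set. At a continuity point with $\theta<1$, letting $t_2\downarrow t_1$ in (3.3) gives $\tau^+=\tau^-=\theta$. This proves the equality.

For (c), take a point where $\theta$ and $v$ are differentiable and $u>0$. The identity $P(t+\theta(t),t)=0$ holds near that point, and differentiating it gives (3.2). The right side is positive and $1+\dot\theta\ge0$, so $\gamma>0$.

In (d), $c$ vanishes at the endpoint. The gap is positive there, because it decreases strictly on $J$. Now use (2.5). ∎

**Lemma 3.3 (Maximum principle).** *Suppose that $f$ has no upward singular part and that $\dot f\le0$ a.e. on $\{f>0\}$. If $f(t_1)\le0$, then $f(t_2)\le0$ for all $t_2>t_1$.*

*Proof.* The function $f-\int m$ is nonincreasing. By Lebesgue's theorem on monotone functions, $\dot f$ is locally integrable and $f(t_2)-f(s)\le\int_s^{t_2}\dot f$. Let $t':=\sup\{t\in[t_1,t_2]:f(t)\le0\}$, and choose $s_k\le t'$ with $s_k\to t'$ and $f(s_k)\le0$. Then $f(t_2)\le\int_{s_k}^{t_2}\dot f\to\int_{t'}^{t_2}\dot f\le0$. ∎

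### 3.2. Braking envelopes

**Proposition 3.4 (Transfer of an envelope).** *Let $W\in C[0,v_{\max}]$ satisfy $-\dot w\le W(w)$ a.e. Let $U\in C^1[0,v_{\max}]$ be concave with $U>\beta v_{\max}$. Suppose that, for $0\le y<x\le v_{\max}$,*
$$\Bigl(1-\frac A{U(x)}\Bigr)\bigl(U(x)-(x-y)U'(x)\bigr)\ \ge\ W(y)+2\sqrt{(x-y)U(x)/\beta}.\tag{3.4}$$
*Then every motion with $\bar u\le U(v)$ at its initial time satisfies $-\dot v\le A+U(v)$ a.e.*

*Proof.* On a closing interval, let $\hat\theta:=\sqrt{\beta c/U(v)}<1$. This function is locally absolutely continuous, and $\bar u\le U(v)$ is equivalent to $\hat\theta\le\theta$.

At a.e. time with $\hat\theta>\theta$, Lemma 3.2(b) gives $u=\bar u>U(v)$, so $\dot v\le A-U(v)$. Concavity gives $U(v)-cU'(v)\ge U(w)>0$. Hence, with $U$ and $U'$ evaluated at $v$,
$$2\hat\theta\,\dot{\hat\theta}=\frac\beta U\Bigl[\dot v\Bigl(1-\frac{cU'}U\Bigr)-\dot w\Bigr]\le\frac\beta U\Bigl[W(w)-\Bigl(1-\frac AU\Bigr)(U-cU')\Bigr]\le-2\hat\theta .$$
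Thus $\dot{\hat\theta}\le-1\le\dot\theta$ at those times. The function $\hat\theta-\theta$ starts nonpositive, by hypothesis or by Lemma 3.2(d). Lemma 3.3 keeps it nonpositive. Therefore $-\dot v=u-g\le U(v)+A$ on closing intervals.

Where $X>0$ and $c\le0$, we have $u\le0$ and $-\dot v\le A$. On $\{X=0\}$ we have $-\dot v\le W(v)$ a.e., and letting $y\uparrow x$ in (3.4) shows that $W\le U$. ∎

For constant $W$, every sufficiently large constant $U$ satisfies (3.4). So each motion obeys
$$\dot v\ge-C_0\quad\text{a.e.},\tag{3.5}$$
where $C_0$ depends only on $\alpha,\beta,v_{\max}$, the lower bound on $\dot w$, and an upper bound on the initial value of $\bar u$.

### 3.3. Global existence

We use three facts about measurable, locally bounded fields [7, Ch. 2, §7]. Filippov solutions exist locally. They continue until they leave every compact set. A uniform limit of solutions lying in one compact set is a solution.

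**Theorem 3.5 (Existence and impact prevention).** *Let $w$ be admissible, $X(0)>0$, and $v(0)\in[0,v_{\max}]$. Under either convention:*

*(a) if a Filippov solution has $X(t)\to0$ as $t\uparrow t^*\in\mathcal I$, then $c(t)\to0$;*

*(b) every Filippov solution extends to a motion on $\mathcal I$;*

*(c) the speed of every motion on $\mathcal I$ is admissible, and $v(T)=w(T)$ for the fixed horizon.*

*Consequently, platoon motions exist for every admissible leader, all positive initial gaps, and all initial speeds in $[0,v_{\max}]$.*

*Proof.* (a) By (3.5), $v+C_0t$ is nondecreasing, so $c$ has a limit $c^*$. Since $X>0$ before $t^*$, we have $c^*\ge0$. If $c^*>0$, then $\tau^+=0$ at the limiting state. Upper semicontinuity and Lemma 2.3(a) then give $\dot v\to-\infty$, contradicting (3.5).

(b) Continue the solution until the gap vanishes. By (a), $v=w$ at that moment. Reset the gap to $\varepsilon$, keep the speed, and repeat. Call the result $(X^\varepsilon,v^\varepsilon)$.

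Each new piece starts with $\bar u=0$, so (3.5) holds with one constant for all pieces and all $\varepsilon$. On $\{c>0\}$ we have $\dot c\le A-\dot w\le C_1$. Successive resets are therefore at least $\sqrt{2\varepsilon/C_1}$ apart, and their total size on a bounded interval is $O(\sqrt\varepsilon)$.

By Helly's selection theorem [9], $v^\varepsilon\to v$ pointwise along a sequence, with $v+C_0t$ nondecreasing. Then $X^\varepsilon$ converges locally uniformly to $X:=X(0)+\int_0^t(w-v)\ge0$. On a compact interval where $X>0$, there are eventually no resets and the $v^\varepsilon$ are uniformly Lipschitz. So $(X,v)$ is a Filippov solution there.

Suppose that $X(t)=0$. Monotonicity gives $v(t-)\le v(t)\le v(t+)$, while $X\ge0$ gives $v(t-)\ge w(t)\ge v(t+)$. Hence $v$ is continuous at $t$ and equals $w(t)$. Thus $v-w$ is continuous and locally of bounded variation. It is locally absolutely continuous on $\{X>0\}$ and vanishes elsewhere, so it maps null sets to null sets. By the Banach–Zarecki theorem [9], it is locally absolutely continuous.

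(c) Inequality (3.5) is the required lower bound. For the fixed horizon, it also shows that $v$ extends absolutely continuously to $[0,T]$. If $c(T)\ne0$, then near $T$ we have $X>0$ and $|u|\ge\beta|c|/(T-t)^2$. This contradicts $u\in L^1$, as in the horizon analysis of [10]. ∎

### 3.4. Forward acceleration is not controlled

For equal initial speeds, the constant in (3.5) is independent of the initial gap. The analogous upper bound on $\dot v$ is false. While the gap opens, the feedback pulls the follower forward. This can create a predicted contact, which raises the gain and strengthens the pull.

**Proposition 3.6 (Unbounded forward acceleration).** *Fix either convention and $B>0$. There is $\delta>0$ with the following property. For every sufficiently small $X_\circ>0$, some smooth admissible $w$ with $|\dot w|\le B$ forces*
$$\operatorname*{ess\,sup}\dot v\ge\delta X_\circ^{-1/2}$$
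*on every motion on $\mathcal I$ with $X(0)=X_\circ$ and $v(0)=w(0)$.*

*Proof. Step 1: the leader.* Fix $v_\circ\in(0,v_{\max})$ with $\alpha v_\circ\le B/2$. Fix a smooth $Q\ge0$ with $|Q''|\le B/2$, $Q(0)>0$, $Q'(0)=0$, $Q''>0$ on $[0,1]$, and $Q(3)=0$, which equals a positive constant on $[4,\infty)$. For $\kappa\in(0,1)$ and small $\varepsilon$, put
$$q(s):=\varepsilon^2Q(s/\varepsilon)+\kappa\varepsilon^3,\qquad\zeta'=\alpha(\mathcal V(q)-\zeta),\quad\zeta(0)=v_\circ,\qquad w:=\zeta+q'.$$
Then $v_\circ e^{-\alpha s}\le\zeta\le v_\circ$ and $|\zeta'|\le\alpha v_\circ$. Also $q'=O(\varepsilon)$ is supported in $[0,4\varepsilon]$. So $w$ is admissible, $|\dot w|\le B$, and $w(0)=v_\circ$. With $X_\circ=q(0)$ we have $P(\cdot,0)=q$.

*Step 2: the first predicted contact.* Let $t_1$ be the first time in $[0,\varepsilon]$ at which $P(\cdot,t)$ has a zero in the prediction window. Set $t_1=\varepsilon$ if there is no such time. Below, $C\ge1$ is independent of $\varepsilon$ and $\kappa$.

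On $[0,t_1)$ we have $\vartheta=\ell(t)\in[\ell(0)/2,\ell(0)]$. Grönwall's inequality gives $|v-\zeta|\le C\int_0^t|q'|=O(t^2)$. Since $c=v-\zeta-q'$, both $-c$ and $-u$ lie between $t/C$ and $Ct$. The function $Y$ is bounded on the window, and $Y(s,t)=(s-t)(1+O(\varepsilon))$ for $s\le4\varepsilon$. Therefore (3.1) gives
$$\begin{aligned}
P(s,t_1)&\ge\kappa\varepsilon^3-C\varepsilon t_1^2&&(t_1\le s\le4\varepsilon),\\
P(s,t_1)&\ge\varepsilon^2/C-Ct_1^2&&(4\varepsilon\le s\le t_1+\ell(t_1)),\\
0\le P(3\varepsilon,t_1)&\le\kappa\varepsilon^3-\varepsilon t_1^2/C.
\end{aligned}$$
Fix $\kappa<C^{-3}$. The third line gives $t_1^2\le C\kappa\varepsilon^2$, so $t_1<\varepsilon$ and the second bound is positive. Hence $P(s_1,t_1)=0$ for some $s_1\in(t_1,4\varepsilon]$. The first line now gives $t_1\ge\varepsilon\sqrt{\kappa/C}$.

*Step 3: the jump in the gain.* Just after $t_1$, we still have $X>0$ and $-c\ge t_1/(2C)$. So $u<0$, and (3.1) gives $P(s_1,t)<0$. Thus $\tau^+\le4\varepsilon$ and
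$$\dot v\ge-A+\frac{\beta t_1}{32C\varepsilon^2}.$$
The right side is at least a positive multiple of $1/\varepsilon$, and $X_\circ\sim Q(0)\varepsilon^2$. ∎

## 4. Peak braking under a fixed horizon

By Theorem 3.5(c), every vehicle has the leader's speed at time $T$, however far back it is. We first find the front through which this happens. We then show that, to leading order, no platoon motion produces a steeper one. Throughout, $\Phi$ is the standard normal distribution function.

### 4.1. The lower bound

**Proposition 4.1 (Gaussian braking front).** *Consider a platoon motion with fixed horizon $T$ such that $(X_n(0),v_n(0))\to(X_\circ,v_\circ)$, where $X_\circ>0$. Put*
$$\bar v(t):=\mathcal V(X_\circ)+(v_\circ-\mathcal V(X_\circ))e^{-\alpha t},\qquad\Delta:=\bar v(T)-v_0(T),\qquad t_n(x):=T-\frac\beta{n+x\sqrt n}.$$
*Then, for every $x\in\mathbb R$,*
$$v_n(t_n(x))\longrightarrow\bar v(T)-\Delta\,\Phi(x).\tag{4.1}$$
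*If $\Delta>0$, then*
$$\liminf_{n\to\infty}\frac{b_n}{n^{3/2}}\ \ge\ \frac{\Delta}{\beta\sqrt{2\pi}}.\tag{4.2}$$

If the platoon starts in equilibrium, with all gaps $X_\circ$ and all speeds $\mathcal V(X_\circ)$, then $\Delta=v_0(0)-v_0(T)$.

*Proof. Step 1: before the horizon, distant vehicles are undisturbed.* Let $e_n:=|X_n-X_\circ|+|v_n-\bar v|$. These functions are uniformly bounded. We claim that $e_n(t)\to0$ for each $t<T$.

Suppose this holds at $t'$, and let $t'<t''<T$ with $t''-t'\le X_\circ/(4v_{\max})$. For large $n$ we have $X_n\ge X_\circ/2$ on $[t',t'']$. By (2.5), the gains $\beta/\vartheta^2$ are bounded there uniformly in $n$. Hence
$$e_n(t)\le e_n(t')+C\int_{t'}^t(e_n+e_{n-1}).$$
By Fatou's lemma, $\bar e:=\limsup e_n$ satisfies $\bar e(t)\le2C\int_{t'}^t\bar e$. So $\bar e=0$ on $[t',t'']$. Finitely many such steps reach any $t<T$.

*Step 2: reduction to a linear chain.* Fix $0<\varepsilon<\min\{T,X_\circ/(2v_{\max})\}$ and put $t':=T-\varepsilon$. By Step 1 there is $m$ such that $X_n(t')\ge X_\circ/2$ and $|v_n(t')-\bar v(t')|\le\varepsilon$ for $n>m$. For these $n$ we have $X_n(t)>v_{\max}(T-t)$ on $[t',T)$. By (2.5), $\tau^\pm=T-t$ there. With $r(t):=\beta/(T-t)$, this gives
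$$\dot v_n=\dot r\,(v_{n-1}-v_n)+g_n,\qquad|g_n|\le A.$$
Set $y_m:=v_m$. For $n>m$, let $\dot y_n=\dot r\,(y_{n-1}-y_n)$ with $y_n(t')=\bar v(t')$. Scalar comparison and induction on $n$ give
$$|v_n-y_n|\le\varepsilon+A(t-t')\le(1+A)\varepsilon.$$

*Step 3: the profile.* Use $r$ as the time variable, and put $r_1:=r(t')$. With $p_j(\rho):=\rho^{j-1}e^{-\rho}/(j-1)!$,
$$y_{m+j}(r)=\bar v(t')+\int_{r_1}^rp_j(r-\rho)\,\bigl(v_m(\rho)-\bar v(t')\bigr)\,d\rho .$$
By Theorem 3.5(c), $v_m(\rho)\to v_0(T)$ as $\rho\to\infty$. The $p_j$ are probability densities with $\sup p_j\to0$. Replacing $v_m$ by $v_0(T)$ therefore changes the integral by $o(1)$ as $j\to\infty$, uniformly in $r$.

Take $j=n-m$ and $r=n+x\sqrt n$. Since $p_j$ is the density of a sum of $j$ independent standard exponential variables, the central limit theorem gives $\int_0^{r-r_1}p_j\to\Phi(x)$. Also $|\bar v(t')-\bar v(T)|\le A\varepsilon$. Therefore
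$$\limsup_{n\to\infty}\bigl|v_n(t_n(x))-\bar v(T)+\Delta\Phi(x)\bigr|\le(1+2A)\varepsilon .$$
As $\varepsilon$ is arbitrary, (4.1) follows.

*Step 4: the slope.* For $x>0$ we have $t_n(x)-t_n(-x)\sim2x\beta n^{-3/2}$. The peak braking is at least the mean deceleration on this interval, so
$$\liminf_{n\to\infty}\frac{b_n}{n^{3/2}}\ge\frac\Delta\beta\cdot\frac{\Phi(x)-\Phi(-x)}{2x}.$$
Let $x\downarrow0$. ∎

### 4.2. The upper bound

The Gaussian isoperimetric profile $I:=\Phi'\circ\Phi^{-1}$ satisfies $I'=-\Phi^{-1}$ on $(0,1)$. Hence $I''=-1/I$ and $\max I=1/\sqrt{2\pi}$. For $\varepsilon>0$, put
$$\phi(v):=(v_{\max}+2\varepsilon)\,I\Bigl(\frac{v+\varepsilon}{v_{\max}+2\varepsilon}\Bigr).$$
On $[0,v_{\max}]$ this function is smooth and positive, with
$$\phi''=-1/\phi,\qquad\max\phi=(v_{\max}+2\varepsilon)/\sqrt{2\pi}.\tag{4.3}$$

**Proposition 4.2 (Gaussian envelope).** *Let $\varepsilon>0$ and $B,K\ge0$. There is $N$, depending only on $\varepsilon,B,K,\alpha,\beta,v_{\max}$, such that every platoon motion with $\dot v_0\ge-B$ and (2.4) satisfies*
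$$-\dot v_n\ \le\ A+\frac{1+\varepsilon}\beta\,(n+N)^{3/2}\phi(v_n)\qquad\text{a.e., for all }n\ge0 .$$
*This holds under either convention and for every horizon.*

*Proof.* Let $\Lambda:=1+\varepsilon$, $M_n:=\Lambda(n+N)^{3/2}/\beta$, and $U_n:=M_n\phi$. Take $N$ so large that $U_0>\max\{B,K,\beta v_{\max}\}$. The claim then holds for $n=0$. By Proposition 3.4 and induction, it suffices to verify (3.4) for $U=U_n$ and $W=A+U_{n-1}$.

Write $c=x-y$. By Taylor's formula and (4.3), there is $\xi\in[y,x]$ with
$$\phi(x)-c\phi'(x)=\phi(y)+\frac{c^2}{2\phi(\xi)}.$$
The terms of (3.4) containing $A$ are bounded by a constant $C$ independent of $n$ and $N$. So it is enough to show
$$(M_n-M_{n-1})\phi(y)+\frac{M_nc^2}{2\phi(\xi)}\ \ge\ C+2\sqrt{cM_n\phi(x)/\beta}.$$
Put $\nu:=n+N$ and $z:=\sqrt\nu\,c/\phi(x)$. We have $M_n-M_{n-1}\ge\frac32\Lambda\sqrt{\nu-1}/\beta$. After multiplication by $\beta/(\sqrt\nu\,\phi(x))$, it suffices that
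$$\Lambda\Bigl[\frac32\sqrt{1-\frac1\nu}\;\frac{\phi(y)}{\phi(x)}+\frac{z^2}2\,\frac{\phi(x)}{\phi(\xi)}\Bigr]\ \ge\ \frac{C'}{\sqrt\nu}+2\sqrt{\Lambda z},\tag{4.4}$$
where $C':=\beta C/\min\phi$.

Ratios of values of $\phi$ are bounded below. The quadratic term therefore gives (4.4) whenever $z\ge z_0$, for some $z_0$ independent of $\nu$.

For $z\le z_0$ we have $c=O(\nu^{-1/2})$. The bracket then equals $\frac12(3+z^2)+O(\nu^{-1/2})$, uniformly in $x$ and $y$. The arithmetic–geometric mean inequality gives $3+z^2\ge4\sqrt z$, so
$$\tfrac12\Lambda(3+z^2)-2\sqrt{\Lambda z}\ \ge\ \tfrac32(\Lambda-\sqrt\Lambda)>0 .$$
Thus (4.4) holds for all $\nu\ge N$ once $N$ is large. ∎

### 4.3. Main theorem

**Theorem 4.3 (Sharp growth of peak braking).** *Fix $B,K>0$. Let $\mathcal B_n(T)$ be the supremum of $b_n$ over all platoon motions with fixed horizon $T$ that satisfy $|\dot v_0|\le B$ and (2.4). Then*
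$$\lim_{n\to\infty}\ n^{-3/2}\sup_{T>0}\mathcal B_n(T)=\frac{v_{\max}}{\beta\sqrt{2\pi}}.\tag{4.5}$$
*For each $T>0$,*
$$\frac{\overline{\mathcal V}+(v_{\max}-\overline{\mathcal V})e^{-\alpha T}}{\beta\sqrt{2\pi}}\le\liminf_{n\to\infty}\frac{\mathcal B_n(T)}{n^{3/2}}\le\limsup_{n\to\infty}\frac{\mathcal B_n(T)}{n^{3/2}}\le\frac{v_{\max}}{\beta\sqrt{2\pi}}.\tag{4.6}$$
*The two ends agree when $v_{\max}=\overline{\mathcal V}$, the value used in the experiments of [10].*

*Proof.* The upper bounds follow from Proposition 4.2 and (4.3) on letting $n\to\infty$ and then $\varepsilon\to0$.

For the lower bounds, take a parked leader $v_0\equiv0$, equal gaps $X_\circ$, and speeds $v_n(0)=\min\{n\delta,v_{\max}\}$. Condition (2.4) holds if $\delta>0$ is small. Theorem 3.5 supplies a platoon motion, and Proposition 4.1 applies with
$$\Delta=\mathcal V(X_\circ)+(v_{\max}-\mathcal V(X_\circ))e^{-\alpha T}.$$
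Letting $X_\circ\to\infty$ gives (4.6). Letting $T\to0$ then gives (4.5). ∎

**Remark 4.4 (Interpretation).** The limit (4.5) involves neither $\alpha$ nor $B$, so a gentler leader does not help. It is approached by platoons so widely spaced that no contact is ever predicted. Grazing and near-collisions add nothing to the worst case at leading order.

## 5. Peak braking under a sliding horizon

Section 4 used only $\dot\theta\ge-1$, which is an equality when the fixed cap is active. Under a sliding horizon, a small TTC always comes from an actual predicted contact. Braking postpones that contact at the rate (3.2), and this is enough to stop the growth.

**Theorem 5.1 (An inherited envelope).** *Under the sliding convention there is $B_0=B_0(\alpha,\beta,v_{\max},H)$ with the following property. Suppose that (2.4) holds, $B\ge B_0+K$, and $-\dot v_0\le B+2v_0/\beta$ a.e. Then every platoon motion satisfies*
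$$-\dot v_n\le B+\frac2\beta\,v_n\qquad\text{a.e., for all }n\ge1 .$$
*In particular, $\sup_nb_n\le B+2v_{\max}/\beta$.*

*Proof.* Put $\lambda:=2/\beta$ and take $B_0\ge2A+1$. By induction, it suffices to treat one motion behind a speed $w$ with $-\dot w\le B+\lambda w$. Outside closing intervals, the claim follows from Lemma 2.3.

On a closing interval, set
$$E:=\bar u-g-\lambda v,$$
so that $-\dot v-\lambda v\le E$ a.e. By Lemma 3.2, $E$ has no upward singular part and starts at or below $B$. By Lemma 3.3, it suffices to prove $\dot E\le0$ a.e. on $\{E>B\}$.

On that set $\bar u\ge B_0/2$, so $\theta^2\le2\beta v_{\max}/B_0$. For large $B_0$ this gives $\theta<\min\{1,H\}$. Fix a time $t$ in this set at which $v,w,\theta$ are differentiable, the bound on $\dot w$ holds, and Lemma 3.2(b),(c) apply. Constants in $O(\cdot)$ depend only on $\alpha,\beta,v_{\max}$. At time $t$, put
$$D:=-\dot v=u-g=E+\lambda v,\qquad\mu:=(\lambda-\alpha)D/u=\lambda-\alpha+O(1/B_0).$$
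Note that $c=\lambda u\theta^2/2$.

*Step 1: the derivative of $E$.* We have $\dot c\le-D+B+\lambda w\le-\lambda c$ and $\dot g=-\alpha\mathcal V'(X)c+\alpha D$. Hence
$$\frac{\dot E}u=\frac{\dot c}c-\frac{2\dot\theta}\theta+\mu+O(\theta^2)\ \le\ \mu-\lambda-\frac{2\dot\theta}\theta+O(\theta^2).\tag{5.1}$$

*Step 2: the predicted impact speed.* Let $r\in[0,\theta]$ be the time elapsed along the prediction made at $t$. The numbers $E,D,u,c$ are frozen at their values at $t$. Define $\underline w$ by
$$\underline w'=-E-\lambda\underline w,\qquad\underline w(0)=w(t),$$
so that $\underline w'=-(D-\lambda c)e^{-\lambda r}$. The excess $h(r):=w(t+r)-\underline w(r)$ satisfies $h(0)=0$ and $h'+\lambda h\ge0$. Therefore
$$0\le h(r)\le e^{\lambda\theta}h(\theta).\tag{5.2}$$

Let $\mathcal L:=\partial_r^2+\alpha\partial_r+k$, where $k(r):=\alpha\mathcal V'(P(t+r,t))\in(0,\alpha]$. Then $\mathcal LY=0$, and differentiating (2.1) gives $\mathcal L\zeta=kw$. So $R:=uY-\zeta+\underline w$ solves
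$$\mathcal LR=(\lambda-\alpha)(D-\lambda c)e^{-\lambda r}-kh,\qquad R(0)=-c,\quad R'(0)=\lambda c .$$
At $r=\theta$, the homogeneous solutions with data $(1,0)$ and $(0,1)$ equal $1+O(\theta^2)$ and
$$Y(\theta)=\theta-\tfrac\alpha2\theta^2+O(\theta^3).$$
The Duhamel kernel from $r$ to $\theta$ is $(\theta-r)-\frac\alpha2(\theta-r)^2+O(\theta^3)$. It follows that
$$R(\theta)=\frac{u\theta^2}2\,S+O\bigl(\theta^2h(\theta)\bigr),\qquad S=\mu-\lambda+\Bigl(\lambda^2-\frac{\mu(\lambda+\alpha)}3\Bigr)\theta+O(\theta^2),$$
where (5.2) controls the term $kh$.

The predicted impact speed is $\gamma=uY(\theta)-R(\theta)-h(\theta)$. For large $B_0$, the term $-h(\theta)$ absorbs the error $O(\theta^2h(\theta))$. Hence
$$\gamma\le uY(\theta)\,(1-x),\qquad x:=\frac{\theta^2S}{2Y(\theta)}=\frac{\theta S}2\Bigl(1+\frac{\alpha\theta}2+O(\theta^2)\Bigr).$$

*Step 3: conclusion.* Since $\gamma>0$, (3.2) gives $\dot\theta\ge x/(1-x)=x+x^2+O(\theta^3)$. Therefore
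$$\frac{2\dot\theta}\theta\ \ge\ \mu-\lambda+\Bigl[\lambda^2-\frac{\mu(\lambda+\alpha)}3+\frac{(\mu-\lambda)(\mu-\lambda+\alpha)}2\Bigr]\theta+O(\theta^2).$$
The bracket equals $(2\lambda^2+\alpha^2)/3+O(1/B_0)$. On substituting in (5.1), the terms of order one cancel exactly, and
$$\frac{\dot E}u\le-\theta\Bigl(\frac{2\lambda^2+\alpha^2}3+O(B_0^{-1/2})\Bigr).$$
This is negative when $B_0$ is large. ∎

The cancellation in Step 3 marks a true threshold.

**Proposition 5.2 (Optimality of the coefficient).** *Use the sliding convention, and let $B>0$ and $0\le\lambda<2/\beta$. There are an admissible $w$ with $-\dot w\le B+\lambda w$ and an initial state with $v(0)=w(0)$ for which no motion on $\mathcal I$ satisfies $-\dot v\le B+\lambda v$ a.e.*

*Proof.* Choose $w(0)\in(0,v_{\max})$ with $\alpha w(0)\le B/4$. Let $\dot w=-B-\lambda w$ until the leader stops, at a time $t_\circ$, and let $w=0$ afterwards. Take $X(0)=\varepsilon^2$ and put $\rho:=c/X$.

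Consider times $t\le t_\circ/2$, for as long as $0<X\le2\varepsilon^2$ and $|\rho|\le4/\beta$. For small $\varepsilon$, the nominal closing acceleration $F:=g-\dot w$ is at least $B/2$, and
$$P(t+r,t)=X-cr-\tfrac12Fr^2+O(r^3)\qquad(0\le r\le t_\circ/2).$$
Hence $\tau^\pm=\sqrt{2X/F}\,(1+O(\varepsilon))$, and so $u=F\beta\rho/2+O(\varepsilon)$. Since $\dot c=F-u$ and $\dot X=-\rho X$,
$$X\dot\rho=F\,(1-\beta\rho/2)+O(\varepsilon).$$
There is thus a constant $C$ such that $\dot\rho\ge1/\varepsilon$ when $\rho\le2/\beta-C\varepsilon$, and $\dot\rho<0$ when $\rho\ge2/\beta+C\varepsilon$.

Since $\rho(0)=0$, we obtain $0\le\rho\le2/\beta+C\varepsilon$, so the motion stays in the region above until $t_\circ/2$. Moreover, $|\rho-2/\beta|\le C\varepsilon$ for $t\ge2\varepsilon/\beta$. It follows that
$$\frac{c(t_\circ/2)}{c(t_\circ/4)}\longrightarrow e^{-t_\circ/(2\beta)}\qquad(\varepsilon\to0).$$
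If $-\dot v\le B+\lambda v$ held, then $\dot c\ge-\lambda c$, and the ratio would be at least $e^{-\lambda t_\circ/4}$. Since $\lambda<2/\beta$, this is impossible for small $\varepsilon$. ∎

**Remark 5.3 (What is not proved).**

(a) Proposition 5.2 concerns the coefficient in an inherited envelope. We do not claim that the number $B+2v_{\max}/\beta$ is attained, and we have not optimized $B_0$.

(b) When $v_{\max}>\overline{\mathcal V}$ and $T$ is prescribed, (4.6) determines the exponent but only brackets the constant.

(c) Exact preview is an idealization. Under the sliding convention, vehicle $n$ at time $t$ may depend on the leader's plan up to time $t+nH$. Forecast errors and delays are not covered.

## 6. Conclusions

With exact preview, the impact-prevention theorem of [10] extends to platoons of any length, because a one-sided acceleration bound passes from each vehicle to the next. Under the fixed horizon, that bound cannot be made uniform. Its worst case over horizons grows like $v_{\max}n^{3/2}/(\beta\sqrt{2\pi})$, and any net slowdown from equilibrium already produces this order. Under the sliding horizon, and for bounded initial demand, one finite braking capacity serves the whole string.

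Forward acceleration has no bound uniform in the initial gap under either convention. It remains open whether the uniform braking bound survives an inexact forecast of the predecessor.

## References

[1] R. Aldana-López, R. Seeber, H. Haimovich, and D. Gómez-Gutiérrez, *On inherent limitations in robustness and performance for a class of prescribed-time algorithms*, Automatica, 158 (2023), 111284.

[2] D. Bakry and M. Ledoux, *Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator*, Invent. Math., 123 (1996), pp. 259–281.

[3] M. Bando, K. Hasebe, A. Nakayama, A. Shibata, and Y. Sugiyama, *Dynamical model of traffic congestion and numerical simulation*, Phys. Rev. E, 51 (1995), pp. 1035–1042.

[4] S. G. Bobkov, *An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space*, Ann. Probab., 25 (1997), pp. 206–214.

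[5] F. Cao, X. Gong, and A. Keimer, *Analysis of the long-term behavior of the "Bando–follow-the-leader" car-following model*, arXiv:2603.00300, 2026.

[6] R. E. Chandler, R. Herman, and E. W. Montroll, *Traffic dynamics: studies in car following*, Oper. Res., 6 (1958), pp. 165–184.

[7] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.

[8] P. Hartman, *Ordinary Differential Equations*, 2nd ed., SIAM, 2002.

[9] I. P. Natanson, *Theory of Functions of a Real Variable*, Vol. I, Ungar, 1955.

[10] H. Nick Zinat Matin, Y. Yeo, and M. L. Delle Monache, *A discontinuous time-to-collision feedback: well-posedness, regularity of the collision-time map, and residual stability of its Hamilton–Jacobi approximations*, arXiv:2611.19679, 2026.

[11] L. A. Pipes, *An operational analysis of traffic dynamics*, J. Appl. Phys., 24 (1953), pp. 274–281.

[12] P. Seiler, A. Pant, and K. Hedrick, *Disturbance propagation in vehicle strings*, IEEE Trans. Automat. Control, 49 (2004), pp. 1835–1842.

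[13] Y. Song, Y. Wang, J. Holloway, and M. Krstic, *Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time*, Automatica, 83 (2017), pp. 243–251.

[14] D. Swaroop and J. K. Hedrick, *String stability of interconnected systems*, IEEE Trans. Automat. Control, 41 (1996), pp. 349–357.

[15] P. S. Trakas, C. P. Bechlioulis, and T. Berger, *Safe platooning under input constraints with link-wise velocity string stability*, arXiv:2610.39964, 2026.
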